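# Exact Dictionary Learning from Adversarially Corrupted Samples in the Linear Sparsity Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Dictionary learning* asks for a matrix $D\in\mathbb R^{M\times K}$, given samples $y_i=Dx_i$ with unknown $s$-sparse vectors $x_i$. Novikov and White recover overcomplete dictionaries with the restricted isometry property (RIP) in polynomial time, for $s$ up to about $M/\log^6M$ and from about $M^4$ samples. All of their samples must follow the model. We allow an adversary who sees the whole data set to replace a small constant fraction $\varepsilon$ of it. Our polynomial-time algorithm, **CORDIAL** (**Co**rruption-**R**obust **Di**ction**a**ry **L**earning), recovers all but $O(\varepsilon K/s)$ columns of $D$ exactly, meaning to any desired precision from a fixed sample. This count is optimal up to a constant factor. The guarantee holds for a larger class of dictionaries, reaches sparsity linear in $M$, and needs $M^{3+o(1)}$ samples in the almost-linear regime.

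## 1 Introduction

Many data sets are well described by sparse combinations of a few basic patterns. When the patterns are unknown, finding them is the *dictionary learning problem*. One observes $Y=DX$, where the columns of $X$ are sparse, and seeks the columns of $D$, called *atoms*. The *overcomplete* case $K>M$ is of particular interest because it permits sparser representations.

Large data sets also contain points that do not follow the model. These are especially harmful here, since each atom occurs in only an $s/K$ fraction of the samples. A one percent corruption can therefore outweigh all the evidence for any given atom. We determine how much of the dictionary survives such corruption and recover that much efficiently.

### 1.1 Prior Work

Spielman et al. (2012) recovered square dictionaries for $s\lesssim\sqrt M$. Arora et al. (2014) and Agarwal et al. (2014) treated incoherent overcomplete dictionaries below the same barrier, and Sun et al. (2017) reached linear sparsity in the square case. Tensor methods (Anandkumar et al., 2015; Barak et al., 2015) give approximate overcomplete recovery. In particular, Ma et al. (2016) handle linear sparsity in polynomial time when both $\|D\|$ and the accuracy are constant. The recent analysis of Christie et al. (2026) concerns orthogonal dictionaries.

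The closest result is the main theorem of Novikov and White (2022). It applies to incoherent, nearly tight RIP dictionaries with $K\gtrsim M\log^2M$ and $Ks\log^4M\lesssim M^2$. It recovers the supports and signs of $X$, and estimates each atom within $O(\sqrt{K\log M/N})$ from $N$ samples. Its authors ask whether their sample size of roughly $M^4$ can be lowered to $M^3$.

Less is known with outliers. Gribonval et al. (2015) show that a local minimum of the sparse coding objective lies near $D$. Bhaskara and Tai (2019) approximately factor the inliers without identifying $D$. Awasthi and Vijayaraghavan (2018) allow extra samples with adversarial supports for $s\lesssim\sqrt M$, but those samples must use the true dictionary and random coefficient values. Robust independent component analysis (Lai et al., 2016; Kothari and Steurer, 2017) allows arbitrary outliers. It requires linearly independent columns, and its error bounds stay positive for $\varepsilon>0$.

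### 1.2 Our Contribution

We keep the coefficient model of Novikov and White and strengthen their theorem as follows.

| | Novikov and White | Theorem 4.1 |
|---|---|---|
| Corrupted samples | none | a constant fraction $\varepsilon$ |
| Atoms lost to corruption | not applicable | $O(\varepsilon K/s)$, optimal |
| Sparsity, random $D$ | $s\lesssim M^2/(K\log^4M)$ | $s\lesssim M(M/K)^\gamma$, any fixed $\gamma>0$ |
| Size of $D$ | $K\gtrsim M\log^2M$ | $K>M$ |
| Samples, almost-linear regime | $M^{4-o(1)}$ | $M^{3+o(1)}$ |
| Error from a fixed sample | $O(\sqrt{K\log M/N})$ | arbitrarily small |

To our knowledge, this is the first polynomial-time exact recovery guarantee for overcomplete dictionaries under a constant fraction of arbitrary corruptions.

We do not improve every parameter. Our running time has a large exponent. Also, the sample bound stated by Novikov and White is smaller than ours well below the almost-linear regime, for instance when $s\le M^{0.9}$ and $K=M^{1+o(1)}$.

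### 1.3 Intuition

Corruption can move a robust estimate of the tensor $\sum_kd_k^{\otimes q}$ by much more than the norm of one component. However, the squared Frobenius error is only $O(\varepsilon K/s)$, and all atoms share this budget. We preserve the budget through a tensor decomposition. This gives $\widehat D$ with $\|\widehat D-D\|_F^2$ of the same order, so a typical support carries total squared error $O(\varepsilon)$.

The matrix $\widehat D$ need not satisfy RIP, so a sparse decoder may be drawn to its bad columns. We therefore assign a price to each column, decode using cheap columns first, and learn the prices from the decoder's behavior.

Once most supports are known, few atoms can have a noticeable share of their samples corrupted. A sum-of-norms regression converges geometrically on all the others, without having to know which they are.

## 2 Conventions and Data Model

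**Definition 2.1 (Corrupted dictionary learning).** Let $D$ have unit columns $d_1,\dots,d_K$, and let $x_1,\dots,x_N$ be i.i.d. and $s$-sparse. An adversary who knows $D$, $X$ and the algorithm replaces at most $\varepsilon N$ of the vectors $Dx_i$ arbitrarily. The algorithm receives the resulting $y_1,\dots,y_N$ and returns $K$ columns.

**Definition 2.2 (Missed atoms).** An estimate *misses at most $b$ atoms at accuracy $\zeta$* if, after a permutation and sign changes, at least $K-b$ of its columns are within $\zeta$ of the corresponding $d_k$.

### 2.1 Notation and conventions

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The submatrix of columns indexed by $U$ is $D_U$. We put $\Omega_i=\operatorname{supp}x_i$ and $w(U)=\sum_{k\in U}w_k$. The symbol $\circ$ denotes entrywise products and powers. Set
$$p=s/K,\qquad G=D^TD,\qquad \lambda=p\|D\|^2,\qquad S_q=\sum_kd_k^{\otimes q}.$$
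Covariances of tensors and complex vectors are taken after identifying them with real vectors.

Constants $c,C,C_1,C_2,C_3$ depend only on the parameters $\Lambda$ and $h$ introduced below. We choose a small constant $\theta$, then a much smaller constant $\delta$, then a large constant $C_0$. Constants $C_\theta$ and $C_4$ may depend on $\theta$ but not on $\delta$. We assume $\varepsilon\le\delta$ and put
$$\eta=\varepsilon+\delta p\le2\delta,\qquad \Delta=\eta/p=\varepsilon K/s+\delta .$$

### 2.2 Data Model

Each $\Omega_i$ is a uniformly random $s$-element subset of $[K]$. The nonzero entries are independent copies of a symmetric random variable $W$ with $1\le|W|\le\Lambda$. Up to scaling, this is the model $\mathcal X(W)$ of Novikov and White. Write $\mu_a=\mathbb EW^a$. The algorithm knows $s,K,\Lambda,h,\varepsilon$, but not the law of $W$.

#### 2.2.1 Restricted Isometry Property and Recovery Conditions

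Let $\delta_t=\max_{|U|\le t}\|D_U^TD_U-I\|$. Splitting into blocks gives $\delta_{js}\le j\delta_{2s}$ for positive integers $j$.

**Definition 2.3 (Good dictionaries).** Let $h\ge2$ be an integer and $s<M<K\le s^2$. The class $\mathcal G_h$ consists of the dictionaries with
$$\delta_{2s}\le\delta\qquad\text{and}\qquad\lambda\le\delta p^{1/h}.$$

For large $M$, the class $\mathcal G_2$ contains every dictionary for which the theorem of Novikov and White is non-vacuous. Indeed, their probability bound requires $s^2>K$. Their other hypotheses give $\delta_{2s}=O(\sqrt{s/M}\log M)\to0$ and $\lambda^2/p=O(sK/M^2)\to0$.

Every $D\in\mathcal G_h$ satisfies
$$1/s\le p\le\lambda\le\delta,\qquad\|D\|^2\le\delta\sqrt K\le\delta s,\qquad\delta\le\Delta\le2\delta s.\tag{1}$$

**Lemma 2.4.** For $D\in\mathcal G_h$:

1. $\|G^{\circ a}\|\le\|D\|^2$ for $a\ge1$.
2. $\|G^{\circ a}-I\|\le\delta$ for $a\ge4$.
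3. $\|\sum_k\beta_kd_kd_k^T\|\le3\|\beta\|$ for all $\beta\in\mathbb R^K$.

Lemmas stated without proof in the main text are proved in Appendix A.

## 3 Algorithm

### 3.1 Algorithm Overview

**CORDIAL** has three steps.

1. **Initial estimate.** Estimate cumulant tensors robustly, in a compressed space if $h=2$, and decompose them.
2. **Support recovery.** Learn column prices, decode the samples, and weight them.
3. **Refinement.** Repeatedly regress the residuals on the decoded coefficients.

We use one result from algorithmic robust statistics, a subject developed by Diakonikolas et al. (2016) and Lai et al. (2016).

**Theorem 3.1 (Steinhardt et al., 2018).** Suppose $n$ points in $\mathbb R^d$ contain a subset of size $(1-\gamma)n$, where $\gamma\le1/4$, with mean $\mu$ and covariance at most $\sigma^2I$. Given $\gamma$ and $\sigma$, a polynomial-time algorithm returns a point within $O(\sigma\sqrt\gamma)$ of $\mu$.

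We call its output a *robust mean*. We always run it with $\gamma=C\eta$ and a constant multiple of the covariance bound in Lemma 5.3.

### 3.2 Cumulant Statistics

Put $\ell=4(h-1)$ and divide the data into $n=\lfloor N/3\ell\rfloor$ groups of $3\ell$ samples. Each statistic below is computed once per group. From the first $q$ samples of a group, form
$$z_q=\sum_{j=1}^qe^{2\pi\mathrm ij/q}y_j,\qquad\Psi_q=\frac1q\operatorname{Re}z_q^{\otimes q}.$$
By the formula of Good (1975), $\Psi_q$ is unbiased for the $q$th cumulant tensor of a clean sample.

The fixed support size makes the coordinates of $x$ dependent. To correct for this, define for even $q$
$$\Phi_q=\frac1p\Big(\Psi_q+\frac1s\sum_{\{U,U'\}}\Psi_U\otimes\Psi_{U'}\Big).$$
The sum runs over unordered partitions of $[q]$ into two nonempty sets of even size. The factor $\Psi_U$ is $\Psi_{|U|}$ computed from the samples indexed by $U$ and placed in the tensor modes $U$.

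### 3.3 Subspace Compression

We next choose a map $L:(\mathbb R^M)^{\otimes\ell}\to\mathbb R^m$ with $\|L\|\le1$. If $h>2$, take $L=I$ and $m=M^\ell$. If $h=2$, take $m=\lceil C_1K/\delta\rceil+1$ and compress one mode at a time. This adapts the iterated projections of Li and Liu (2022).

**Algorithm 1 (Compression).** Set $L_1=I_M$. For $r=2,3,4$:

1. Put $\widetilde L=L_{r-1}\otimes I_M$. Let $u_i$ be the value of $\widetilde Lz_{2r}^{\otimes r}$ on group $i$.
2. Find $a\in[0,1]^n$ and $Z\succeq0$ such that
$$\sum_ia_i\ge(1-30\eta)n,\qquad\operatorname{tr}Z\le C_1s,\qquad\frac1n\sum_ia_i\operatorname{Re}(u_iu_i^*)\preceq Z+C_1\delta pI.$$
3. Let $\mathcal V$ be the span of the eigenvectors of $Z$ with eigenvalue above $\delta p$. For even $r$, also include the robust mean of $\widetilde L\Phi_r$. Then $\dim\mathcal V\le m$.
4. Write an orthonormal basis of $\mathcal V$ as rows and pad with zeros to $m$ rows. Multiply by $1-K^{-4}$ and round the entries to multiples of $K^{-10}$. Call the result $Q_r$ and set $L_r=Q_r\widetilde L$.

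Return $L=L_4$.

Since $m\le K^2$, we have $\|Q_r\|\le1$, and $Q_r^TQ_r$ is within $K^{-2}$ of the projector onto $\mathcal V$.

### 3.4 Tensor Rounding

For a symmetric 3-tensor $T$, let $T(v)$ be the matrix obtained by contracting one mode with $v$. Put $\tau=10^{-6}$. The Gaussian contraction and norm truncation below follow Ma et al. (2016) and Schramm and Steurer (2017).

**Round$(T)$.**

1. Project $T$, in Frobenius norm, onto the symmetric tensors satisfying $\|T(v)\|_F\le\|v\|$ for all $v$.
2. Repeat $m^C$ times. Draw a standard Gaussian $g$ and take both signs of the top eigenvector $v_0$ of $T(g)$. Iterate $v_{j+1}=T(v_j)v_j/\|T(v_j)v_j\|$. Retain $v_m$ if it is defined, $\|v_m-v_0\|\le\sqrt\tau$, and $\langle T,v_m^{\otimes3}\rangle\ge1-\tau$.
3. Scan the retained vectors. Accept one if its projection onto the span of those already accepted has norm at most $\tau/8$.

**Algorithm 2 (Initial estimate).**

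1. Compute robust means $\widehat\Sigma,\widehat T,\widehat R$ of
$$L^{\otimes2}\Phi_{2\ell},\qquad L^{\otimes3}\Phi_{3\ell},\qquad(I_{M^2}\otimes L)\Phi_{\ell+2}.$$
Symmetrize $\widehat\Sigma$ and view $\widehat R$ as an $M^2\times m$ matrix.
2. Set $H=f(\widehat\Sigma)$, where $f(t)=\max(t,1/4)^{-1/2}$. Rescale $H^{\otimes3}\widehat T$ to Frobenius norm $\sqrt K$ and apply Round.
3. Let $V$ be the matrix of accepted vectors, with its singular values capped at 1.
4. Reshape each column of $\widehat RHV$ to an $M\times M$ matrix, symmetrize it, and take its top unit eigenvector. Drop or add arbitrary unit vectors to obtain $K$ columns. Call the result $\widehat D$.

### 3.5 Support Recovery

Our decoder is a priced version of orthogonal matching pursuit, whose behavior under RIP was analyzed by Zhang (2011). Kelner et al. (2024) also learn coordinate weights to repair an ill-conditioned design, by a different method.

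**Pursuit$(y,w)$.** Start with $U=\emptyset$. Let $r$ always denote the component of $y$ orthogonal to the span of $\widehat D_U$.

1. While $\|r\|>1/2$, select a $k$ of least price $w_k$ among those with $|\langle\hat d_k,r\rangle|\ge1/2$, and add it to $U$. Stop and fail if there is no such $k$, or if adding it would make $|U|>16\Lambda^2s$ or $w(U)>\theta^2/2$.
2. Compute least-squares coefficients on $U$ and zero those of modulus below $1/2$. Return the resulting $\hat x$ if it has exactly $s$ nonzero entries and $\|y-\widehat D\hat x\|\le5\theta$. Otherwise fail.

Write $U_i$ for the final set on input $y_i$, even after failure, and $\widehat\Omega_i=\operatorname{supp}\hat x_i$. Let $\mathcal W=\{w\ge0:w([K])\le C_2\Delta\}$.

**Algorithm 3 (Support recovery).** Start with $w=0$. Run Pursuit on every sample. Seek weights $a\in[0,1]^N$, zero on failed samples, with $\sum_ia_i\ge(1-C_4\eta)N$ and
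$$\sum_ia_i\hat x_i\hat x_i^T\preceq C_3pNI,\qquad\sum_{i:\,j,k\in\widehat\Omega_i}a_i\le C_3p^2N\quad(j\ne k).\tag{2}$$
If such weights exist, return them and the $\hat x_i$. Otherwise put $\bar u=N^{-1}\sum_i\mathbf 1_{U_i}$, replace $w$ by the projection of $w+\eta\bar u/K$ onto $\mathcal W$, and repeat.

### 3.6 Refinement

The last step combines alternating updates (Agarwal et al., 2014) with the use of $\ell_1$ regression against gross errors (Candès and Tao, 2005). Define
$$\mathcal K=\{D':\ \langle d'_k,\hat d_k\rangle=1\text{ and }\|d'_k-\hat d_k\|\le\theta\text{ for all }k\}.$$

**Algorithm 4 (Refinement).** Set $D^0=\widehat D$. Let $P_i^t$ project onto the span of $D^t_{\widehat\Omega_i}$, and iterate
$$D^{t+1}\in\arg\min_{D'\in\mathcal K}\sum_ia_i\big\|(I-P_i^t)y_i-(D'-D^t)\hat x_i\big\|.$$
After $\lceil\log_2(2K/\zeta)\rceil$ iterations, normalize the columns and return them.

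### 3.7 Time Complexity

We count real arithmetic operations. Samples of norm above $2\Lambda\sqrt s$ are necessarily corrupted and may first be set to zero. Algorithm 3 takes $O(K^2)$ rounds by Theorem 4.5. All other work consists of polynomially many eigenproblems and convex programs of polynomial size.

As usual, we treat these as solved exactly. They can be solved to tolerance $\tau'$ in time polynomial in their size and $\log(1/\tau')$. In Algorithm 4, an objective error of $\tau'N$ only adds $C\tau'$ to the recursion (11).

## 4 Main Results

**Theorem 4.1.** Fix $\Lambda\ge1$ and an integer $h\ge2$. There are constants $\delta,C_0,C_*>0$ for which the following holds. Let $D\in\mathcal G_h$, $X\sim\mathcal X(W)$, $0\le\varepsilon\le\delta$, and
$$N\ge C_0\frac{K^4M\log K}{s^2}\quad\text{if }h=2,\qquad N\ge C_0M^{12h}\quad\text{if }h>2.$$
For any adversary, with probability at least $1-e^{-K}$, for every $\zeta\in(0,1)$:

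1. **CORDIAL** runs in time polynomial in $N$ and $\log(1/\zeta)$.
2. It misses at most $C_*\varepsilon K/s$ atoms at accuracy $\zeta$.
3. If $\varepsilon<s/(C_*K)$, it misses none. In this case the supports and signs of all uncorrupted samples can also be recovered exactly.

**Corollary 4.2.** Let the columns of $D$ be independent and uniform on the sphere, with $K>M$. For a small constant $c'=c'(\Lambda,h)$, Theorem 4.1 applies with probability $1-o(1)$ whenever
$$\sqrt K\le s\le c'M(M/K)^{1/(h-1)}.$$
In particular, let $K/M$ be constant and $s/M$ a small constant. Then the entire dictionary is recovered from $O(M^3\log M)$ samples, of which a small constant fraction may be adversarial.

*Proof.* With high probability $\|D\|^2\le CK/M$, and $\delta_{2s}\le\delta$ provided $s\log(eK/s)\le c\delta^2M$ (Vershynin, 2012, Theorems 5.39 and 5.65). The hypothesis makes $(s/M)p^{-1/h}$ a small constant. This gives both conditions of Definition 2.3. ∎

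For example, we may take $K=M^{1.9}$ and $s=M^{0.99}$. A constant corruption rate then costs only $O(M^{0.91})$ of the $M^{1.9}$ atoms. The next theorem shows that this loss is unavoidable.

**Theorem 4.3 (Optimality).** Let $b=\lfloor\varepsilon K/2s\rfloor\ge1$. Suppose $D$ and $D'$ differ only in their last $b$ columns, and their $K+b$ distinct atoms are pairwise more than $2\zeta$ apart, up to sign. There is an adversary against which every algorithm misses at least $b/2$ atoms of one of the two dictionaries with probability at least $(1-e^{-\varepsilon N/6})/2$.

Random columns give such pairs inside $\mathcal G_h$, even for $\zeta=1/2$.

### 4.1 Guarantees for the Individual Steps

We work in the setting of Theorem 4.1 from now on.

**Theorem 4.4 (Initial estimate).** With probability at least $1-2e^{-2K}$, Algorithm 2 returns $\widehat D$ with $\|\widehat D-D\|_F^2\le C_2\Delta$, up to permutation and signs.

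We fix this labeling. The next two theorems are deterministic, given this bound and the event of Lemma 5.7.

**Theorem 4.5 (Support recovery).** Algorithm 3 stops within $CK^2$ rounds. Uncorrupted samples with correctly recovered supports and signs carry total weight at least $(1-C_\theta\eta)N$.

**Theorem 4.6 (Refinement).** Algorithm 4 misses at most $C_\theta\Delta$ atoms at accuracy $\zeta$.

## 5 Proofs of Theoretical Guarantees

### 5.1 Bounding Expectation Error

All expectations refer to clean samples. For $I=(k_1,\dots,k_r)$, let $t(I)$ be the number of distinct entries. Let $\kappa(I)$ be the joint cumulant of the coordinates $x_{k_1},\dots,x_{k_r}$ of one coefficient vector. By symmetry, $\kappa(I)=0$ if some entry has odd multiplicity.

**Lemma 5.1 (Cumulants).** Let $r\le6\ell$ and $t=t(I)$. Then $|\kappa(I)|\le Cp^ts^{1-t}$. If $t=1$, then $\kappa(I)=p\mu_r+O(p^2)$. If $t=2$, with multiplicities $a,b$, then $\kappa(I)=-p^2\mu_a\mu_b/s+O(p^3/s)$.

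Write $z_q=D\xi$, where $\xi$ is the corresponding combination of coefficient vectors, and put $\xi_I=\xi_{k_1}\cdots\xi_{k_r}$.

**Lemma 5.2 (Variance).** Let $2\le q\le3\ell$ and $1\le r\le q$. Then $\mathbb E\xi_I=0$ if $r<q$, and $\mathbb E\xi_I=q\kappa(I)$ if $r=q$. For all complex coefficients $f_I$,
$$\operatorname{Var}\sum_{I\in[K]^r}f_I\xi_I\le C\sum_Ip^{t(I)}|f_I|^2.$$

Take $f_I=\langle F,d_{k_1}\otimes\cdots\otimes d_{k_r}\rangle$. The tuples with a given equality pattern, having blocks of sizes $a_1,\dots,a_t$, then contribute at most
$$C\|F\|_F^2\prod_{j=1}^tp\|G^{\circ a_j}\|.\tag{3}$$
Each factor is at most $\lambda$, and at most $2p$ if $a_j\ge4$.

**Lemma 5.3 (Corrected statistics).** For even $q$ with $3h-2\le q\le3\ell$, there is $\sigma_q\in[1/2,C]$ such that
$$\|\mathbb E\Phi_q-\sigma_qS_q\|_F\le C\delta,\qquad\operatorname{Cov}\Phi_q\preceq(C/p)I.$$
Also $\mathbb E\Phi_2=\sigma_2S_2$ with $\sigma_2=\mu_2$, and $\operatorname{Cov}\Phi_2\preceq(C\|D\|^2/p)I$.

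### 5.2 Bounding Estimation Error

**Lemma 5.4 (Typical groups).** Let $\phi_1,\dots,\phi_n\in\mathbb R^d$ be i.i.d. with mean $\mu$ and covariance at most $\sigma^2I$, where $n\ge Cd\log(2d)/\eta$. With probability at least $1-2e^{-\eta^2n}$, there is a set $J$ of at least $(1-2\eta)n$ indices with
$$\frac1n\sum_{i\in J}(\phi_i-\mu)(\phi_i-\mu)^T\preceq2\sigma^2I,\qquad\Big\|\frac1n\sum_{i\in J}a_i(\phi_i-\mu)\Big\|\le C\sigma\sqrt{\eta+\gamma}.$$
The second bound holds for all $\gamma\ge0$ and all $a\in[0,1]^J$ with $\sum_ia_i\ge(1-\gamma)n$.

We call these indices *typical*. When $h=2$, the maps $L_r$ depend on the data and on the adversary. However, rounding leaves at most $\exp(Cm^2M\log K)$ possible triples $(Q_2,Q_3,Q_4)$, whereas
$$\eta^2n\ge c\delta^2C_0K^2M\log K.$$
For each triple we use a bounded number of statistics, each of dimension at most $2m^3$. The lemma applies to them because $K^3/p\le K^4M/s^2$.

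A union bound now gives typical sets for all these statistics and all triples, with probability at least $1-e^{-2K}$. For $h>2$ there are only three statistics, of dimension at most $M^{3\ell}$, and the same conclusion holds. We work on this event.

At most $4\ell\varepsilon n$ groups contain a corrupted sample. Apply Theorem 3.1 to the uncorrupted typical groups. It shows that **each robust mean is within $C\sigma\sqrt\eta$ of the clean expectation**.

### 5.3 Guarantees for Subspace Compression

**Lemma 5.5.** There is $A\subseteq[K]$ with $|A^c|\le C\Delta$ such that the Gram matrix of $\{Ld_k^{\otimes\ell}\}_{k\in A}$ is within $C\delta$ of $I$ in operator norm.

*Proof.* For $h>2$ this is Lemma 2.4. Let $h=2$, fix a level $r$, and let $B$ have columns $\widetilde Ld_k^{\otimes r}$. On a clean group,
$$u=B\chi+\nu,\qquad\chi_k=\xi_k^r,$$
where $\nu$ collects the terms with $t(I)\ge2$.

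By Lemma 5.2 and (3), $\chi$ and $\nu$ are centered, with covariances at most $CpI$ and $C\lambda^2I\preceq C\delta pI$. Applying Lemma 5.2 at order $2r$, the diagonal and off-diagonal parts of $\chi\chi^T$ have covariances at most $CpI$ and $Cp^2I$. By Lemma 5.1,
$$\alpha:=\mathbb E\chi_k^2\ge p,\qquad\alpha':=\mathbb E\chi_j\chi_k=O(p/K)\quad(j\ne k),$$
and $\alpha'=0$ for $r=3$.

Let $J$ consist of the uncorrupted groups typical for these four statistics, so $|J|\ge(1-24\eta)n$. The program in Algorithm 1 is feasible with $a=\mathbf 1_J$ and $Z=CpBB^T$.

Take any solution and put $\Xi=n^{-1}\sum_Ja_i\chi_i\chi_i^T$ and $\bar a=n^{-1}\sum_Ja_i\ge1/2$. Lemma 5.4 gives
$$\sum_k|\Xi_{kk}-\bar a\alpha|^2\le C\eta p,\qquad\sum_{j\ne k}|\Xi_{jk}-\bar a\alpha'|^2\le C\eta p^2.\tag{4}$$
Thus $A_r=\{k:|\Xi_{kk}|\ge p/4\}$ satisfies $|A_r^c|\le C\Delta\le s$.

Let $v\perp\mathcal V$ be a real unit vector and $\beta=B^Tv$. The program and the bound on $\nu$ give $n^{-1}\sum_Ja_i|\beta^T\chi_i|^2\le C\delta p$. By Cauchy–Schwarz, $\|\Xi\beta\|\le C\sqrt\delta\,p$.

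For even $r$, the space $\mathcal V$ contains a vector within $C\delta+C\sqrt{\eta\|D\|^2/p}\le C\sqrt{\delta K}$ of $\sigma_rB\mathbf 1$. Hence $|\mathbf 1^T\beta|\le C\sqrt{\delta K}$. For every $r$, therefore, $|\alpha'|\sqrt K\,|\mathbf 1^T\beta|\le C\sqrt\delta\,p$. Separating the diagonal of $\Xi$ and using (4), we obtain
$$\|\beta_{A_r}\|\le C\sqrt\delta\,(1+\|\beta\|).$$
Since $B^TB\preceq G^{\circ r}$ and $|A_r^c|\le s$, RIP and Schur's inequality give $\|\beta_{A_r^c}\|\le2$. It follows that $\|\beta_{A_r}\|\le C\sqrt\delta$. As $v$ was arbitrary,
$$\|B_{A_r}^T(I-Q_r^TQ_r)B_{A_r}\|\le C\delta.$$

Let $\Gamma_r$ be the Gram matrix of the vectors $L_rd_k^{\otimes r}$. Then $\Gamma_1=G$ and
$$G^{\circ r}-\Gamma_r=(G^{\circ(r-1)}-\Gamma_{r-1})\circ G+B^T(I-Q_r^TQ_r)B.$$
Both summands are positive semidefinite. Restrict to $A=A_2\cap A_3\cap A_4$, apply Schur's inequality inductively, and finish with Lemma 2.4(2). ∎

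### 5.4 Guarantees for the Initial Estimate

**Lemma 5.6 (Rounding).** Let $o_k\in\mathbb R^m$ be orthonormal, with $m\ge40$. Suppose $\|T-\sum_ko_k^{\otimes3}\|_F^2\le\Delta'$, where $\Delta'\ge1/m$. With probability at least $1-e^{-m}$, there is a partial matching between the output of Round$(T)$ and the $o_k$ that leaves at most $C\Delta'$ vectors unmatched on each side and has total squared error at most $C\Delta'$.

*Proof of Theorem 4.4.* Let $B$ now have columns $b_k=Ld_k^{\otimes\ell}$, $k\in A$. Define
$$\Sigma=\sigma_{2\ell}BB^T,\qquad T_0=\sigma_{3\ell}\sum_{k\in A}b_k^{\otimes3},\qquad R=\sigma_{\ell+2}\sum_{k\in A}d_k^{\otimes2}b_k^T.$$
Lemma 2.4 gives $\|\sum_{k\notin A}d_k^{\otimes q}\|_F^2\le2|A^c|$ for $q\ge4$. By Lemma 5.3 and Section 5.2, the estimates $\widehat\Sigma,\widehat T,\widehat R$ are therefore within $C\sqrt\Delta$ of $\Sigma,T_0,R$ in Frobenius norm.

Put $H_0=f(\Sigma)$. The nonzero eigenvalues of $\Sigma$ exceed $1/4$, so $O=\sqrt{\sigma_{2\ell}}H_0B$ has orthonormal columns $o_k$. Since $f$ is Lipschitz and bounded, $\|H-H_0\|_F\le C\sqrt\Delta$ and $\|H\|,\|H_0\|\le2$.

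Each $m\times m^2$ flattening of $T_0$ has operator norm at most $C$. Changing one mode at a time gives
$$\Big\|H^{\otimes3}\widehat T-\sigma_{3\ell}\sigma_{2\ell}^{-3/2}\sum_ko_k^{\otimes3}\Big\|_F\le C\sqrt\Delta.$$
Since $\sqrt K-\sqrt{|A|}\le C\sqrt\Delta$, the rescaled tensor satisfies the hypothesis of Lemma 5.6 with $\Delta'=C\Delta$.

Let $O'$ have column $o_k$ where an output vector is matched to $o_k$, and a zero column where it is unmatched. Capping singular values is the Frobenius projection onto the operator norm unit ball, which contains $O'$. Hence $\|V-O'\|_F^2\le C\Delta$. The matrices
$$\Theta=B^T(HV-H_0O'),\qquad E=(\widehat R-R)HV$$
thus have squared Frobenius norms at most $C\Delta$.

If output $j$ is matched to $k$, then column $j$ of $\widehat RHV$ equals
$$\sigma_{\ell+2}\Big(\sigma_{2\ell}^{-1/2}d_k^{\otimes2}+\sum_{l\in A}\Theta_{lj}d_l^{\otimes2}\Big)+E_j.$$
By Lemma 2.4(3) and the Davis–Kahan theorem, the resulting eigenvector is within $C(\|\Theta_j\|+\|E_j\|)$ of $\pm d_k$. These squared errors sum to at most $C\Delta$. Unmatched, dropped and added columns number at most $C\Delta$ and cost at most 4 each. ∎

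### 5.5 Guarantees for Support Recovery

For a matrix $F$ with $K$ columns, define
$$\|F\|_*=\min_{F=F'+F''}\Big(p\sum_k\|F'_k\|+\sqrt p\,\|F''\|_F\Big).$$
This is an interpolation norm of the kind used by Montgomery-Smith (1990). Write $x_{i,-j}$ for $x_i$ with coordinate $j$ set to zero.

**Lemma 5.7 (Clean coefficients).** With probability at least $1-e^{-2K}$, for all $j$ and $F$,
$$\sum_ix_ix_i^T\preceq CpNI,\qquad\sum_{i:\,j\in\Omega_i}x_{i,-j}x_{i,-j}^T\preceq Cp^2NI,\qquad\sum_i\|Fx_i\|\ge cN\|F\|_*.$$
In particular, each atom occurs in at most $CpN$ supports, and each pair in at most $Cp^2N$.

Put $e_k=\|\hat d_k-d_k\|$ and $w_k^*=e_k^2$, so that $w^*\in\mathcal W$. We use three terms.

- A set $U$ is *safe* if $w^*(U)\le\theta^2$.
- Sample $i$ is *regular* if it is uncorrupted, $\Omega_i$ is safe, and $\|y_i-\widehat Dx_i\|\le\theta$.
- Sample $i$ is *decoded* if it is regular, Pursuit succeeds, and $\widehat\Omega_i$ is safe.

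If $U$ is a union of two safe sets of size at most $Cs$, then $\|(\widehat D-D)_U\|\le\sqrt2\theta$. Hence
$$\|\widehat D_U^T\widehat D_U-I\|\le4\theta.\tag{5}$$
For a decoded sample $\|\widehat D(\hat x_i-x_i)\|\le6\theta$, so
$$\|\hat x_i-x_i\|\le7\theta,\qquad\widehat\Omega_i=\Omega_i,\tag{6}$$
and the signs agree.

**Lemma 5.8.** Suppose sample $i$ is regular, $w(\Omega_i)\le\theta^2/(64\Lambda^2)$, and $U_i$ is safe. Then $i$ is decoded and $w(U_i)\le32\Lambda^2w(\Omega_i)$.

*Proof.* At any stage let $R=\Omega_i\setminus U$, and let $P$ project onto the orthogonal complement of the span of $\widehat D_U$. The residual $r$ is within $\theta$ of $P\widehat D_Rx_{i,R}$. By (5), the Schur complement $\widehat D_R^TP\widehat D_R$ has spectrum in $[1-4\theta,1+4\theta]$. If $R\ne\emptyset$, it follows that
$$\tfrac12<\|r\|\le2\Lambda\sqrt{|R|},\qquad\|\widehat D_R^Tr-x_{i,R}\|\le6\theta\Lambda\sqrt{|R|}.$$
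So more than half of the indices in $R$ have correlation at least $1/2$ with $r$. If $R=\emptyset$, then $\|r\|\le\theta$ and the loop ends.

Adding a selected column lowers $\|r\|^2$ by at least $1/4$. Hence there are at most $16\Lambda^2s$ selections, counting any that would trigger a failure.

Let $n_t=|\{k\in\Omega_i:w_k>t\}|$. When a column of price above $t$ is first selected, more than half of $R$ has price above $t$. At that moment $\|r\|^2\le8\Lambda^2n_t$. So at most $32\Lambda^2n_t$ selected columns have price above $t$. Integrating over $t\ge0$ bounds their total price by $32\Lambda^2w(\Omega_i)\le\theta^2/2$.

The loop therefore ends without failure and with $U_i\supseteq\Omega_i$. By (5), the least-squares coefficients are within $2\theta$ of $x_i$. Thresholding leaves exactly $\Omega_i$, and the final test is passed. ∎

*Proof of Theorem 4.5.* For every $w\in\mathcal W$, Lemma 5.7 gives
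$$\sum_iw(\Omega_i)\le C\eta N,\qquad\sum_i\|(\widehat D-D)x_i\|^2\le C\eta N.$$
Thus all but $C_\theta\eta N$ samples satisfy the first two hypotheses of Lemma 5.8.

Let $\varphi$ be the fraction of samples with $U_i$ unsafe. Each of them has $w^*(U_i)-w(U_i)\ge\theta^2/2$. For the others, use Lemma 5.8 where it applies and $w(U_i)\le\theta^2/2$ elsewhere. This gives
$$\langle w^*-w,\bar u\rangle\ge\varphi\theta^2/2-C_\theta\eta.\tag{7}$$

The indicator of the decoded samples satisfies (2). This follows from Lemma 5.7 and the bound $|\langle\hat x_i-x_i,\beta\rangle|\le\|\beta_{\Omega_i}\|$ given by (6). If the weighting program is infeasible, more than $C_4\eta N$ samples are therefore not decoded. Lemma 5.8 then forces $\varphi\ge(C_4-C_\theta)\eta$.

For $C_4$ large, (7) is at least $\eta$. Since $\|\bar u\|^2\le K$, the update lowers $\|w-w^*\|^2$ by at least $\eta^2/K$, as in the perceptron argument. The initial value is at most $C\eta^2/p^2$, so there are at most $CK/p^2\le CK^2$ updates.

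At termination, (2) and the lower bound $1/2$ on nonzero entries give $\sum_ia_iw^*(\widehat\Omega_i)\le C\eta N$. Samples that are irregular or have unsafe $\widehat\Omega_i$ thus carry weight at most $C_\theta\eta N$. All remaining weight lies on decoded samples. ∎

### 5.6 Guarantees for Refinement

*Proof of Theorem 4.6.*

**Step 1: the exceptional atoms.** Let $a_i'=a_i$ on decoded samples and $a_i'=0$ elsewhere. Consider the weights $c_i=1-a_i'$ on the sets $Z_i=\Omega_i$, or the weights $c_i=a_i-a_i'$ on the sets $Z_i=\widehat\Omega_i$. By the preceding proof, both have total at most $C_\theta\eta N$.

In either case, let $\mathcal B_0$ be the set of $k$ with $\sum_{i:k\in Z_i}c_i>\theta^2pN$, and let $b=|\mathcal B_0|$. Cauchy–Schwarz and the occurrence bounds from Lemma 5.7 or (2) give
$$(\theta^2pNb)^2\le\Big(\sum_ic_i\Big)\sum_ic_i|Z_i\cap\mathcal B_0|^2\le C_\theta\eta N^2(pb+p^2b^2).$$
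Since $\eta$ is small in terms of $\theta$, this implies $b\le C_\theta\Delta$.

Let $\mathcal B$ be the union of these two sets and $\{k:e_k>\theta/2\}$. Then $|\mathcal B|\le C_\theta\Delta$. We prove convergence on $\mathcal A=\mathcal B^c$. Set $g_i=a_i'$ if $\Omega_i\subseteq\mathcal A$, and $g_i=0$ otherwise.

**Step 2: light weights.** Call weights $c_i$ on sets $Z_i$ *$\gamma$-light* if
$$\sum_ic_i\le\gamma^2N,\qquad\sum_{i:k\in Z_i}c_i\le\gamma^2pN\quad(k\in\mathcal A).$$
At most $CpN|\mathcal B|$ supports $\Omega_i$ meet $\mathcal B$. At most $Cp^2N|\mathcal B|$ of those contain a given $k\in\mathcal A$. Hence $1-g_i$ on $\Omega_i$ and $a_i-g_i$ on $\widehat\Omega_i$ are both $2\theta$-light. The constant weights 1 on $\Omega_i$ are $C$-light.

Suppose $\omega_i(F)$ is a seminorm depending only on $F_{Z_i}$, and $\sum_ic_i\omega_i(F)^2\le\alpha^2pN\|F\|_F^2$ for all $F$. If $c$ is $\gamma$-light and $F$ is supported on $\mathcal A$, then
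$$\sum_ic_i\omega_i(F)\le\alpha\gamma N\|F\|_*.\tag{8}$$
To see this, take an optimal splitting supported on $\mathcal A$. Apply Cauchy–Schwarz to $F''$ and separately to each column of $F'$.

By Lemma 5.7 and (2), inequality (8) holds with $\alpha=C$ for $\|Fx_i\|$ and $\|F_{\Omega_i}\|_F$ when $c_i\le1$. It also holds with $\alpha=C$ for $\|F\hat x_i\|$ when $c_i\le a_i$.

**Step 3: stability of the regression.** For $k\in\mathcal A$ put $d_k^*=d_k/\langle d_k,\hat d_k\rangle$. Then $\|d_k^*-\hat d_k\|\le2e_k\le\theta$ and $\|d_k^*-d_k\|\le e_k$.

Let $F^t$ have columns $d_k^*-d_k^t$ on $\mathcal A$ and zero on $\mathcal B$. These columns have norm at most $2\theta$ and satisfy $F^t_k\perp\hat d_k$. Also $\|F^0\|_*\le\sqrt p\,\|F^0\|_F\le C\sqrt\eta$.

The matrix $D''=D^{t+1}+F^{t+1}$ belongs to $\mathcal K$. Put $\rho_i=(I-P_i^t)y_i-(D''-D^t)\hat x_i$. Optimality of $D^{t+1}$ gives $\sum_ia_i\|\rho_i+F^{t+1}\hat x_i\|\le\sum_ia_i\|\rho_i\|$. Therefore
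$$\sum_ig_i\|F^{t+1}\hat x_i\|-\sum_i(a_i-g_i)\|F^{t+1}\hat x_i\|\le2\sum_ig_i\|\rho_i\|.$$
By (6), the first sum is at least
$$\sum_i\|F^{t+1}x_i\|-\sum_i(1-g_i)\|F^{t+1}x_i\|-7\theta\sum_i\|F^{t+1}_{\Omega_i}\|_F.$$
Lemma 5.7 and (8) now bound the left side below by $(c-C\theta)N\|F^{t+1}\|_*$. Thus
$$N\|F^{t+1}\|_*\le C\sum_ig_i\|\rho_i\|.\tag{9}$$

**Step 4: contraction.** Write $F=F^t$ and $P_i=P_i^t$. Assume inductively that $\|F\|_*\le\|F^0\|_*$.

If $g_i>0$, define $x_i^*$ by $x^*_{ik}=x_{ik}\langle d_k,\hat d_k\rangle$. Then $y_i=(D^t+F)x_i^*$ and $\|x_i^*-x_i\|\le\Lambda\theta^2$. Hence $\rho_i=(I-P_i)Fx_i^*-F\hat x_i$, and
$$\|\rho_i\|\le\|P_iFx_i\|+C\theta\|F_{\Omega_i}\|_F.\tag{10}$$

Pairing $F$ with an optimal splitting gives $p\|F\|_F^2\le\|F\|_*\max(1,\sqrt p\,\|F\|_F)$. Since $\|F\|_*<1$, we get $p\|F\|_F^2\le\|F\|_*\le C\sqrt\eta$.

First consider the samples with $\|F_{\Omega_i}\|_F>3\theta$. Even after any one column is removed, $F_{\Omega_i}$ has squared Frobenius norm above $5\theta^2$. Markov's inequality and the occurrence bounds show that there are at most $C_\theta\sqrt\eta N$ such samples. They also show that at most $C_\theta\sqrt\eta\,pN$ of them contain a given atom. Their indicator is $\theta$-light, so they contribute at most $C\theta N\|F\|_*$ to $\sum_ig_i\|P_iFx_i\|$.

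For the other samples with $g_i>0$, we have $\|D^t_{\Omega_i}-D_{\Omega_i}\|\le4\theta$. By RIP,
$$\|P_iFx_i\|\le2\|D_{\Omega_i}^TFx_i\|+8\theta\|Fx_i\|.$$
Since $F_j\perp\hat d_j$, we have $|\langle d_j,F_j\rangle|\le\theta\|F_j\|$. Thus
$$\|D_{\Omega_i}^TFx_i\|\le\Lambda\theta\|F_{\Omega_i}\|_F+\omega_i(F),\qquad\omega_i(F)^2:=\sum_{j\in\Omega_i}\langle F^Td_j,x_{i,-j}\rangle^2.$$
For every matrix $F$, Lemma 5.7 gives
$$\sum_i\omega_i(F)^2\le Cp^2N\|F^TD\|_F^2\le C\lambda pN\|F\|_F^2.$$
So (8) applies to $\omega_i$ with $\alpha=C\sqrt\delta$. Combining these bounds with (9) and (10),
$$\|F^{t+1}\|_*\le C(\theta+\sqrt\delta)\|F^t\|_*\le\tfrac12\|F^t\|_*.\tag{11}$$

Finally, $\|F_k^t\|\le\|F^t\|_*/p\le2^{-t}K$. Normalizing the columns at most doubles this error. ∎

### 5.7 Proofs of the Main Theorems

*Proof of Theorem 4.1.* The events of Theorem 4.4 and Lemma 5.7 hold together with probability at least $1-e^{-K}$. On them, at most $C_\theta\varepsilon K/s+C_\theta\delta$ atoms are missed. Choose $\delta$ so that $C_\theta\delta\le1/2$. The number missed is an integer, so it is at most $2C_\theta\varepsilon K/s$. Section 3.7 gives the running time.

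If no atom is missed, compute an estimate with $\zeta\le\theta/(\Lambda K)$ and use it in Pursuit with $w=0$. Every set is then safe and every uncorrupted sample is regular. Lemma 5.8 and (6) give all their supports and signs. ∎

*Proof of Theorem 4.3.* The expected number of samples using one of the last $b$ atoms is at most $bpN\le\varepsilon N/2$. By Chernoff's bound, this number is at most $\varepsilon N$ with probability at least $1-e^{-\varepsilon N/6}$. In that case the adversary sets these samples to zero.

With the same $X$, the two dictionaries then produce identical data. The $K$ output columns approximate at most $K$ of the $K+b$ atoms. So at least $b/2$ atoms of $D$ or of $D'$ are missed. One of these two outcomes has at least the stated probability. ∎

## 6 Conclusion

Corrupting an $\varepsilon$ fraction of the samples costs $\Theta(\varepsilon K/s)$ atoms in the worst case, once $\varepsilon\gtrsim s/K$. All other atoms can be recovered to arbitrary precision in polynomial time, even at linear sparsity.

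Three questions remain. We do not know the largest admissible $\varepsilon$. We do not know whether $M^3$ samples are needed under corruption; for clean, square independent component analysis, about $M^2$ suffice (Auddy and Yuan, 2025). Finally, a practical algorithm would need a faster replacement for the rounding step.

## Appendix A. Technical Proofs

We use the following standard facts. The last two are in Tropp (2015).

- *Schur's inequality.* If $A,G\succeq0$ and $G$ has unit diagonal, then $\|A\circ G\|\le\|A\|$.
- For symmetric $A,B$, we have $\|f(A)-f(B)\|_F\le\operatorname{Lip}(f)\|A-B\|_F$.
- *Matrix Chernoff.* Let $X_i\succeq0$ be independent $d\times d$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i\|\le\nu$. Then $\mathbb P(\|\sum_iX_i\|>2\nu)\le d(e/4)^{\nu/R}$.
- For symmetric $d\times d$ matrices $A_j$ and independent standard Gaussians $g_j$, we have $\mathbb E\|\sum_jg_jA_j\|\le(2\|\sum_jA_j^2\|\log2d)^{1/2}$.

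### A.1 Proof of Lemma 2.4

Part 1 is Schur's inequality.

By RIP, the $s$ largest off-diagonal entries of a row of $G$ have Euclidean norm at most $\delta$. Every other off-diagonal entry therefore has modulus at most $\delta/\sqrt s$. Thus $\sum_{j\ne k}|G_{jk}|^a\le\delta^4+K\delta^4/s^2\le\delta$ for $a\ge4$. This proves part 2.

For a unit vector $v$, the $s$ largest values of $\langle d_k,v\rangle^2$ sum to at most 2. Hence $\sum_k\langle d_k,v\rangle^4\le4+4K/s^2\le8$. Cauchy–Schwarz gives part 3. ∎

### A.2 Proof of Lemma 5.1

Bounds of this type are central to the weighted dependency graphs of Féray (2018). We give a direct argument.

A monomial in the coordinates indexed by $U$, with positive exponents $a_k$, has expectation $p_{|U|}\prod_k\mu_{a_k}$, where $p_j=\prod_{i=0}^{j-1}(s-i)/(K-i)$.

The function $\psi(j)=\log(p_j/p^j)$ vanishes at 0 and 1. Its first difference is $\log(1-j/s)-\log(1-j/K)$. So its $l$th difference at 0 is $O(s^{1-l})$ for $2\le l\le6\ell$. Newton's interpolation formula gives
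$$p_{|U|}=p^{|U|}\prod_{H\subseteq U,\ |H|\ge2}(1+\gamma_H),\qquad\gamma_H=O(s^{1-|H|}).$$

Insert this into the moment–cumulant formula and regard the $\gamma_H$ as indeterminates. Then $\kappa(I)$ is a polynomial with boundedly many terms and coefficients $O(p^t)$.

Split the $t$ distinct indices into two nonempty classes, and set $\gamma_H=0$ whenever $H$ meets both. All moments then factor across the split, so the cumulant vanishes identically. Hence the sets $H$ in any surviving monomial form a connected hypergraph on all $t$ indices. This forces $\sum(|H|-1)\ge t-1$ and proves the general bound.

For $t=1$, the one-block partition contributes $p\mu_r$ and the others contribute $O(p^2)$. For $t=2$, the only variable is $\gamma=p_2/p^2-1=-(1+O(p))/s$, and the terms without $\gamma$ cancel. The one-block partition contributes $p^2\mu_a\mu_b\gamma$. Every other term containing $\gamma$ is $O(p^3/s)$. ∎

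### A.3 Proof of Lemma 5.2

Cumulants add over independent summands. A joint cumulant of $a$ coordinates of $\xi$ and $b$ coordinates of $\bar\xi$ therefore equals $q$ times the corresponding cumulant of $x$ if $q\mid a-b$, and is zero otherwise. This gives the expectations.

Expand $\mathbb E\xi_I\bar\xi_J$ over partitions of its $2r$ positions. A block lying within one side vanishes unless it has size $q$. That case produces exactly $\mathbb E\xi_I\,\mathbb E\bar\xi_J$. So the covariance is a sum over partitions in which every block meets both sides.

Suppose $(I,J)$ has $t$ distinct entries, of which $t_0$ occur on only one side. Each of the latter lies in a block with $t'\ge2$ distinct entries. Such a block contributes at most $Cp^{t'}s^{-t'/2}$ by Lemma 5.1. Hence
$$|\operatorname{Cov}(\xi_I,\xi_J)|\le Cp^ts^{-t_0/2}.$$

Fix the equality pattern of $(I,J)$. By Cauchy–Schwarz, the sum of $|f_If_J|$ over this pattern is at most
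$$K^{t_0/2}\Big(\sum|f_I|^2\Big)^{1/2}\Big(\sum|f_J|^2\Big)^{1/2},$$
where the sums run over the two induced patterns. Since
$$p^ts^{-t_0/2}K^{t_0/2}=p^{t-t_0/2}=p^{(t(I)+t(J))/2},$$
summing over the boundedly many patterns proves the lemma. ∎

### A.4 Proof of Lemma 5.3

**Mean.** We have $p\,\mathbb E\Phi_q=D^{\otimes q}\tilde\kappa$, where
$$\tilde\kappa(I)=\kappa(I)+\frac1s\sum_{\{U,U'\}}\kappa(I_U)\kappa(I_{U'}).$$
By Lemma 5.1, this is $p\mu_q+O(p^2)$ for $t(I)=1$ and $O(p^ts^{1-t})$ for $t=t(I)\ge3$. For $t(I)=2$, the splitting that separates the two indices cancels the leading term, leaving $O(p^3/s)$.

Möbius inversion writes $\tilde\kappa=\sum_\pi g_\pi\mathbf 1_\pi$, where $\mathbf 1_\pi$ indicates tuples constant on the blocks of $\pi$. Each $g_\pi$ is a bounded combination of values of $\tilde\kappa$ on refinements of $\pi$. It therefore obeys the same estimates with $t=|\pi|$, and it vanishes if $\pi$ has an odd block. The one-block term gives $\sigma_qS_q$ with $\sigma_q=\mu_q+O(p)$.

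Every other term is a multiple of a tensor product of the $S_a$. By Lemma 2.4, $\|S_a\|_F^2\le K\|D\|^2$ always, and $\|S_a\|_F^2\le2K$ for $a\ge4$. The contributions to $\mathbb E\Phi_q$ are bounded as follows, using (1).

- For $t=2$, the bound is $C(p^2/s)K\|D\|^2=C\lambda\le C\delta$.
- For $t\ge4$, it is $CK(\|D\|^2/K)^{t/2}\le C\|D\|^4/K\le C\delta$.
- For $t=3$ with a block of size at least 4, it is $C\|D\|^2/\sqrt K\le C\delta$.
- Otherwise $t=3$ and $q=6$, so $h=2$. Then $\|D\|^4\le\delta^2/p\le\delta\sqrt K$, and the bound is $C\|D\|^3/\sqrt K\le C\delta$.

**Covariance.** A partition of $q\ge3h-2$ positions has a block of size at least 4 or has at least $h$ blocks. Since $\lambda^h\le p$, (3) gives $\operatorname{Cov}\Psi_q\preceq CpI$.

For every even $a\le q$, (3) gives $\operatorname{Cov}\Psi_a\preceq C\lambda I$. Expanding $\kappa$ as above gives $\|\mathbb E\Psi_a\|_F\le Cp(\|S_a\|_F+\|D\|^2)$. Thus the second moment matrix of $\Psi_a$ has norm at most $Cs\lambda$. For $a\ge4$ it has norm at most $Csp$, because $sp\ge1$.

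By independence, each correction term $s^{-1}\Psi_U\otimes\Psi_{U'}$ has second moment at most $C\lambda pI$, unless $q=4$. In that case $h=2$ and the bound is $C\lambda^2I\preceq CpI$. Dividing by $p^2$ proves the claim.

The case $q=2$ follows directly from Lemma 5.2 and (3). ∎

### A.5 Proof of Lemma 5.4

Assume $\mu=0$. Let $\psi_i=\phi_i$ if $\|\phi_i\|^2\le10d\sigma^2/\eta$, and $\psi_i=0$ otherwise. Each index is truncated with probability at most $\eta/10$, so $\|\mathbb E\psi_i\|\le\sigma\sqrt\eta$.

By the Markov, matrix Chernoff and Chebyshev inequalities, each of the following has probability at least $0.9$:

- At most $\eta n$ indices are truncated.
- $n^{-1}\sum_i\psi_i\psi_i^T\preceq2\sigma^2I$.
- $\|n^{-1}\sum_i\psi_i\|\le2\sigma\sqrt\eta$.

Let $\mathcal E$ be their intersection, and let $Z$ be the Hamming distance from the sample to $\mathcal E$. The two tails of McDiarmid's inequality give $\mathbb P(Z=0)\,\mathbb P(Z\ge t)\le e^{-t^2/n}$.

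So with probability at least $1-2e^{-\eta^2n}$, the sample differs from a member of $\mathcal E$ in at most $\eta n$ places. Let $J$ consist of the untruncated indices where they agree. The second moment bound is inherited. By Cauchy–Schwarz, removing weight at most $\gamma n$ from that member of $\mathcal E$ changes its normalized sum by at most $\sigma\sqrt{2\gamma}$. ∎

### A.6 Proof of Lemma 5.6

The projection does not increase the error. Afterwards, $E=T-\sum_ko_k^{\otimes3}$ satisfies $\|E(v)\|_F\le2\|v\|$. Put $\epsilon_k=\|E(o_k)\|_F$, so $\sum_k\epsilon_k^2\le\Delta'$.

**Local convergence.** Let $v$ be a unit vector with $u=\|v-o_k\|\le1/16$. Expanding around $o_k$ gives $\|T(v)v-o_k\|\le2\epsilon_k+4u^2$. The next iterate is therefore within $4\epsilon_k+u/2$ of $o_k$. If $\epsilon_k\le1/128$ and $\|v_0-o_k\|\le1/16$, induction gives
$$\|v_m-o_k\|\le8\epsilon_k+2^{-m}.\tag{12}$$

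**Accepted vectors.** Call a retained $v$ *spurious* if $\|E(v)\|_F>\tau$. If it is not spurious, then $\sum_k\langle o_k,v\rangle^3\ge1-2\tau$, so $\|v-o_k\|\le2\sqrt\tau$ for some $k$. It follows that $\epsilon_k\le\tau+4\sqrt\tau$ and $\|v_0-o_k\|\le3\sqrt\tau$. Thus (12) applies.

Match each accepted non-spurious vector to this $o_k$. The acceptance rule makes the matching injective, and (12) bounds its total squared error by $C\Delta'$.

Gram–Schmidt moves each accepted vector by at most $\tau/4$. The accepted spurious vectors thus yield orthonormal vectors $\tilde v$ with $\|E(\tilde v)\|_F\ge\tau/2$. There are at most $4\Delta'/\tau^2$ of them.

Let $P$ project onto the span of all accepted vectors. Each $o_k$ matched to $v$ has $\|Po_k\|^2\ge1-\|v-o_k\|^2$. Subtracting these terms from $\operatorname{tr}P$ gives
$$\sum_{k\text{ unmatched}}\|Po_k\|^2\le C\Delta'.\tag{13}$$

**Unmatched components.** All but $C\Delta'$ indices have $\epsilon_k\le\tau^2$. Fix one, and write $g=to_k+g'$ with $g'\perp o_k$. Then
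$$T(g)=t\big(o_ko_k^T+E(o_k)\big)+T(g').$$
The squares of the coordinate slices of $T$ sum to a matrix of norm $\max_{\|v\|=1}\|T(v)\|_F^2\le1$. Hence $\mathbb E\|T(g')\|\le\mathbb E\|T(g)\|\le\sqrt{2\log2m}$.

Since $t$ and $g'$ are independent, with probability $m^{-O(1)}$ we have $t>0$ and $\|T(g')\|\le\tau^2t$. On that event, one sign of $v_0$ is within $10\tau^2$ of $o_k$. By (12), $\|v_m-o_k\|\le9\tau^2$, so $v_m$ is retained and is not spurious.

With $m^C$ trials, this occurs for every such $k$ with probability at least $1-e^{-m}$. If $k$ remains unmatched, its retained vector was rejected, so $\|Po_k\|\ge\tau/9$. By (13), there are at most $C\Delta'$ such indices. ∎

### A.7 Proof of Lemma 5.7

The first two bounds follow from matrix Chernoff. The summands have norm at most $\Lambda^2s$, their expectations are at most $\Lambda^2pI$ and $\Lambda^2p^2I$, and $p^2N/s\ge C_0K^2$.

For the third, first take a vector $\beta\in\mathbb R^K$. By duality, $\|\beta\|_*=p\sum_k|\beta_kv_k|$ for some $v$ with $\|v\|_\infty\le1$ and $\|v\|^2\le1/p$. We have $\mathbb E[\|v_\Omega\|^2\mid k\in\Omega]\le2$. Cauchy–Schwarz and Jensen's inequality give
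$$\mathbb E\|\beta_\Omega\|\ge\sum_{k:v_k\ne0}p|\beta_kv_k|\,\mathbb E\big[\|v_\Omega\|^{-1}\mid k\in\Omega\big]\ge\|\beta\|_*/\sqrt2.$$
Khintchine's inequality then yields $\mathbb E|\langle\beta,x\rangle|\ge\|\beta\|_*/2$.

By symmetrization and contraction,
$$\mathbb E\sup_{\|\beta\|\le1}\Big|\frac1N\sum_i|\langle\beta,x_i\rangle|-\mathbb E|\langle\beta,x\rangle|\Big|\le C\sqrt{s/N}.$$
McDiarmid's inequality bounds this supremum by $p/4$, except with probability $e^{-cp^2N/s}$. Since $\|\beta\|_*\ge p\|\beta\|$, we obtain $\sum_i|\langle\beta,x_i\rangle|\ge N\|\beta\|_*/4$ for all $\beta$.

Finally, apply this to $\beta=F^Tg$ and average over a standard Gaussian $g$. The left side becomes $\sqrt{2/\pi}\sum_i\|Fx_i\|$. The vector norm $\|\cdot\|_*$ is convex and invariant under coordinate sign changes, so
$$\mathbb E\|F^Tg\|_*\ge\sqrt{2/\pi}\,\big\|(\|F_k\|)_k\big\|_*\ge\sqrt{2/\pi}\,\|F\|_*.$$
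The last step holds because any splitting of the column norms gives a splitting of $F$ with no greater cost. ∎
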